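# On Multi-Point Bandit Feedback and Random Maximum A-Posteriori Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with multi-point feedback, the learner sees a few values of each loss and no gradient. For losses that are Lipschitz in the Euclidean norm, evaluations beyond the second help only by averaging. For losses that are Lipschitz in $\ell_q$ with $q>2$, the known upper and lower bounds differ by a power of the dimension. This paper determines the minimax regret over long horizons, up to logarithmic factors in the dimension, for every $q>2$, every $\ell_p$ ball, and any number of evaluations from three upward. The exponent of the dimension depends on the number of evaluations. On the $d$-dimensional cube with $\ell_\infty$-Lipschitz losses, $k+1$ evaluations per round give regret $\tilde\Theta(d^{1/2+1/(2k)}\sqrt T)$. The algorithm perturbs each coordinate by a Gumbel variable, so that the measurements occasionally single out the perturbed maximum of the gradient. Integration by parts against the Gumbel density makes the resulting estimate unbiased, and a Poincaré inequality controls its variance.

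## 1 Introduction

Many learning systems are tuned through function values alone, because the objective comes from a simulator, a combinatorial solver or a model whose internals are hidden. Often the same example can be evaluated at several parameter settings. The learner then estimates a gradient from finite differences, and the cost of learning depends on the variance of this estimate.

The standard estimate uses one random direction for each pair of evaluations. Its variance is proportional to the dimension $d$, and $k$ directions reduce it by a factor of $k$. This is optimal when gradients are bounded in the Euclidean norm (Duchi et al., 2015). Common losses satisfy a stronger condition. The multiclass hinge loss, the logistic loss and the log-partition function, viewed as functions of the scores, have gradients bounded in $\ell_1$. Random directions gain nothing from this in the worst case. On the cube, with a bounded number of evaluations, they give regret of order $d\sqrt T$, while a learner who sees gradients achieves $\sqrt{dT}$.

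Random maximum a-posteriori (MAP) perturbations suggest another approach. Adding Gumbel noise to a potential and maximizing produces a sample from the Gibbs distribution. Orabona, Hazan, Sarwate and Jaakkola (2014) controlled the fluctuations of perturbed maxima through a Poincaré inequality for the Gumbel law. They remarked that such inequalities might lead to new stochastic gradient methods. We take the potential to be the logarithm of the magnitudes of the unknown gradient. The learner cannot see this potential, but can perturb it by rescaling the query directions.

We show that this gives the optimal rate. On the cube, three evaluations per round give regret $d^{3/4}\sqrt T$, four give $d^{2/3}\sqrt T$, and logarithmically many match full information, all up to logarithmic factors. The main difficulty is bias. With so few measurements the perturbed maximizer can rarely be identified, and the probability of identifying it depends on the unknown gradient. We remove this dependence exactly by integrating by parts in the perturbation. We then prove a matching lower bound for all learners.

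## 2 Problem statement

**Notation:** Vectors are in boldface, $|\cdot|$ is the Euclidean norm, and $\mathcal B_p$ is the unit $\ell_p$ ball of $\mathbb R^d$. Throughout, $1\le p\le\infty$ and $2<q\le\infty$. The conjugate exponent of $p$ is $p^*$, and that of $q$ is $r\in[1,2)$. We put $L=2+\lceil\log d\rceil$. The letters $c$ and $C$ denote positive constants that depend only on $q$.

### 2.1 The multi-point feedback framework

An adversary fixes convex functions $\ell_1,\dots,\ell_T:\mathcal B_p\to\mathbb R$ that are $1$-Lipschitz in $\|\cdot\|_q$. Their gradients therefore satisfy $\|\mathbf g\|_r\le1$. In round $t$ the learner chooses $k+1$ points $\mathbf x_{t,0},\dots,\mathbf x_{t,k}\in\mathcal B_p$ together, and then observes the value of $\ell_t$ at each of them. The minimax regret over randomized learners is

$$
\mathcal R_T=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T}\left\{\mathbb E\sum_{t=1}^T\frac1{k+1}\sum_{j=0}^k\ell_t(\mathbf x_{t,j})-\min_{\mathbf x\in\mathcal B_p}\sum_{t=1}^T\ell_t(\mathbf x)\right\}.
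$$

Define

$$
\beta=\frac{r}{r+k-1},\qquad V_k(d)=d^{\beta}+\frac{d^{2/q}}k,\qquad M=1+d^{1-2/p}\,V_k(d).
$$

Note that $\beta\le 2/(k+1)$. The following is our main result.

**Theorem 1.** *For all $k\ge2$ and $T\ge d^{18}$,*

$$
c\,\sqrt{\frac{MT}{\min(k,L)}}\ \le\ \mathcal R_T\ \le\ C L^4\sqrt{MT}.
$$

*The lower bound requires only $T\ge d^3$. If $p\ge2$, the upper bound holds for every $T$, with $L^2$ in place of $L^4$.*

For $p=q=\infty$ the rate is $d^{1/2+1/(2k)}\sqrt T$. For finite $q$ and $p\ge 2$, each additional evaluation lowers the exponent of $d$ until $\beta$ reaches $2/q$. After that point further evaluations help by averaging.

### 2.2 Estimating gradients using low dimensional perturbations

Finite differences at $k+1$ nearby points give $k$ linear measurements $\mathbf y=A\mathbf g$ of a gradient, as we make precise in Section 3.3. We want an unbiased estimate of $\mathbf g$ from $\mathbf y$.

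Let $\gamma_1,\dots,\gamma_d$ be independent Gumbel variables with distribution function $G(x)=\exp(-e^{-x})$. We scale column $i$ of a Gaussian matrix by $w_i=e^{\gamma_i/r}$. Then $\log|g_iw_i|^r=\log|g_i|^r+\gamma_i$ is a perturbed potential, and its maximizer equals $i$ with probability proportional to $|g_i|^r$. When the maximizer wins by a wide margin, $\mathbf y$ is almost parallel to the corresponding column. The estimator tests every column for this alignment.

The test is a smooth function of a fitted coefficient $v\in\mathbb R$ and a residual $\mathbf z\in\mathbb R^n$, where $n=k-1$. Fix a smooth function $\chi$ with $\chi(v)=v$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Put

$$
V_0=\max(d^\beta,d^{2/q}),\qquad W=4(k+1)V_0,
$$

$$
m(v)=\sqrt{v^2+d^{-2/r}},\qquad \rho(v)=W^{-1/r}m(v)^{1-2/q},\qquad u=\frac{|\mathbf z|^2}{\rho(v)^2}.
$$

Define three functions of $(v,\mathbf z)$:

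$$
\Phi=\frac{\chi(v)}n e^{-u},\qquad
\theta=\operatorname{div}_{\mathbf z}(\mathbf z\Phi)=\chi(v)\Big(1-\frac{2u}n\Big)e^{-u},\qquad
\psi=-\langle\mathbf z,\nabla_{\mathbf z}\theta\rangle-|\mathbf z|^2\,\partial_v^2\Phi .
$$

They are Schwartz functions, and they depend on $\mathbf z$ only through its length.

> **Algorithm 1** Gradient estimation with random MAP perturbations
>
> 1. Draw independent Gumbel variables $\gamma_i$ and vectors $\mathbf a_i\sim N(0,I_k)$ for $i=1,\dots,d$. Set $w_i=e^{\gamma_i/r}$.
> 2. Measure $\mathbf y=\sum_i g_iw_i\mathbf a_i$.
> 3. For each $i$, set $v_i=\dfrac{\langle\mathbf y,\mathbf a_i\rangle}{w_i|\mathbf a_i|^2}$ and $\mathbf z_i=\dfrac{\mathbf y-v_iw_i\mathbf a_i}{w_i|\mathbf a_i|}\in\mathbf a_i^\perp\cong\mathbb R^n$.
> 4. Let $\mathcal E_i$ be the event that $|\mathbf a_i|\ge1$ and $\gamma_j\le\log d$ for all $j\ne i$.
>
> Output: $\ \hat g_i=\dfrac{\mathbf 1_{\mathcal E_i}}{\mathbb P(\mathcal E_i)}\Big(\theta(v_i,\mathbf z_i)+\dfrac{e^{\gamma_i}}r\,\psi(v_i,\mathbf z_i)\Big)$ for $i=1,\dots,d$.

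The algorithm uses $O(dk)$ arithmetic operations, as does the standard estimator.

### 2.3 Bias and variance

A rough calculation explains the exponent $\beta$. The upper tail of the Gumbel law is exponential, so a coordinate of constant size beats the others by a factor $B$ with probability about $B^{-r}$. Reweighting this rare event costs variance $B^r$. On this event the direction of $\mathbf y$ is accurate to an angle $1/B$, and an unrelated column passes the test with probability about $B^{-(k-1)}$. The total variance is about $B^r+dB^{-(k-1)}$, whose minimum is of order $d^\beta$.

To make this exact, fix everything except $\gamma_i$. As $\gamma_i\to\infty$ the other coordinates stop interfering, and $\theta(v_i,\mathbf z_i)$ tends to $g_i$. So the quantity we want is the value at infinity of a function of a Gumbel variable. Section 3.1 expresses this value through the function and its derivative. The derivative involves the unknown $g_i$, but $\psi/r$ is an observable quantity with the same mean.

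### 2.4 Related work

Multi-point feedback was introduced by Agarwal, Dekel and Xiao (2010). Duchi et al. (2015) and Shamir (2017) obtained optimal rates in the Euclidean case, and Ye (2026) gives high-probability bounds for strongly convex Euclidean losses. Akhavan et al. (2022) studied general pairs of $\ell_p$ and $\ell_q$ norms, using a weighted Poincaré inequality on the $\ell_1$ sphere. Their bound stops improving with $q$ at $q=2$. Janz, El-Mhamdi and Akhavan (2025) analyze a wider family of two-point estimators and also find a gap for $q>2$.

For a bounded number of evaluations and $q>2$, the upper bound from these works is $\tilde O(d^{1-1/p}\sqrt T)$. The lower bound obtained by rescaling the construction of Duchi et al. is of order $d^{1/2+1/q-1/p}\sqrt T$ for fixed $p>1$. On the cube, Theorem 1 improves both by a power of $d$ for every fixed $k\ge2$.

Compressed sensing has been used to recover gradients that are sparse or compressible (Wang et al., 2018; Cai et al., 2022; Qiu and Tong, 2024). The number of evaluations in those methods grows with the dimension. Rescaling coordinates by heavy-tailed weights is the idea behind precision sampling (Andoni, Krauthgamer and Onak, 2011), and exponential variables were used for this purpose by Andoni (2017) and by Jayaram and Woodruff (2018). Their sketches suggest that polylogarithmically many evaluations should suffice on the cube. They do not give the exponent for a fixed number of evaluations. Removing bias by randomizing a level of accuracy is also a familiar idea (Rhee and Glynn, 2015). Its usual form compares two levels, which here would double the number of measurements and change the exponent.

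Theorem 2 below is a weighted Hardy inequality of a classical kind (Muckenhoupt, 1972). We prove it by the argument of Orabona et al. (2014), with the anchor moved from the mode of the density to infinity. We also use Gaussian integration by parts as in Stein (1981). The lower bound combines Assouad's method under information constraints (Acharya et al., 2021), the view of sparse recovery as a Gaussian channel (Price and Woodruff, 2011), and the exchangeability argument for leverage scores of Cohen et al. (2015).

## 3 Variance of the perturbed estimator

We first prove an inequality for one Gumbel variable. We use it to analyze Algorithm 1, and then apply the estimator to online learning.

### 3.1 An anchored Poincaré inequality for the Gumbel distribution

**Theorem 2.** *Let $\gamma$ have distribution function $G$. Let $f:\mathbb R\to\mathbb R$ be bounded and continuously differentiable, with a limit $f(\infty)$ at $+\infty$, and suppose that $\mathbb E[e^{2\gamma}f'(\gamma)^2]<\infty$. Then*

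$$
\mathbb E\big[f(\gamma)+e^\gamma f'(\gamma)\big]=f(\infty),\tag{1}
$$

$$
\mathbb E\big[(f(\gamma)-f(\infty))^2\big]\le4\,\mathbb E\big[e^{2\gamma}f'(\gamma)^2\big].\tag{2}
$$

*Proof.* The density $G'$ satisfies $G(x)=e^xG'(x)$. Hence $(fG)'=(f+e^xf')G'$, and integrating over $\mathbb R$ gives (1).

Let $\tilde f=f-f(\infty)$. Applying (1) to $\tilde f^2$ gives

$$
\mathbb E\tilde f^2=-2\,\mathbb E[\tilde f e^\gamma f']\le2\,(\mathbb E\tilde f^2)^{1/2}\,(\mathbb E[e^{2\gamma}f'^2])^{1/2},
$$

which implies (2). ∎

### 3.2 Moments of the estimator

We begin with a single coordinate. The other coordinates enter only as Gaussian noise, whose level $s_0$ is not known to the estimator.

**Theorem 3.** *Let $k\ge2$, $g\in[-1,1]$ and $s_0\ge0$. Let $\gamma$ be Gumbel, $\xi_0\sim N(0,1)$ and $\boldsymbol\xi\sim N(0,I_n)$, all independent. Set*

$$
s=s_0e^{-\gamma/r},\qquad v=g+s\xi_0,\qquad\mathbf z=s\boldsymbol\xi,\qquad Y=\theta(v,\mathbf z)+\frac{e^\gamma}r\psi(v,\mathbf z).
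$$

*Then $\mathbb EY=g$, and*

$$
\operatorname{Var}Y\le C\,s_0^r\,k(k+L)\,V_0\Big(|g|^r+\frac1d\Big).
$$

*Proof.* If $s_0=0$ then $Y=g$, so assume $s_0>0$. We bound $\mathbb E(Y-g)^2$ first and compute the mean afterwards.

*Pointwise bounds.* We have $r(1-2/q)=2-r$ and $m\ge d^{-1/r}$. Therefore

$$
\rho^r=\frac{m^{2-r}}W,\qquad m^{2-2r}\le d^{2/q},\qquad\rho\le m.\tag{3}
$$

Since $|(\log\rho)'|\le1/m$ and $|(\log\rho)''|\le1/m^2$, we have $|\partial_vu|\le2u/m$ and $|\partial_v^2u|\le6u/m^2$. Also $|\chi|\le Cm$, $|\chi'|\le C$ and $|\chi''|\le C/m$. It follows that $|\partial_v^2\Phi|\le Cm^{-1}(1+u)^2e^{-u}$.

The operator $\langle\mathbf z,\nabla_{\mathbf z}\rangle$ acts as $2u\,\partial_u$, and $|\mathbf z|^2\le um^2$ by (3). Hence

$$
|\partial_v\theta|\le Ce^{-u/2},\qquad|\langle\mathbf z,\nabla_{\mathbf z}\theta\rangle|+|\psi|\le C\,m(v)\,u\,e^{-u/2}.\tag{4}
$$

The left-hand sides vanish for $|v|>2$.

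For fixed $(\xi_0,\boldsymbol\xi)$, write $f(\gamma)=\theta(v,\mathbf z)$. Then $f(\infty)=\theta(g,\mathbf 0)=g$, and

$$
f'(\gamma)=-\frac1r\Big((v-g)\,\partial_v\theta+\langle\mathbf z,\nabla_{\mathbf z}\theta\rangle\Big).\tag{5}
$$

Let $\tau=m(g)$. The function $m$ is $1$-Lipschitz. If $|v-g|\le\tau/2$, then $m(v)\le3\tau/2$ and $\rho(v)\ge\rho(g)/2$. Otherwise $m(v)\le3|v-g|$. In both cases (4) and (5) give $f'^2+\psi^2\le C(H_1+H_2)$, where

$$
H_1=\tau^2\min\Big(1,\frac{|\mathbf z|^2}{\rho(g)^2}\Big),\qquad H_2=(v-g)^2e^{-u/2}\,\mathbf 1\{|v-g|\le3\}.
$$

*Reduction to two integrals.* Apply (2) to $f$ for each fixed $(\xi_0,\boldsymbol\xi)$. Then bound the Gumbel density by $e^{-\gamma}$ and substitute $e^\gamma=(s_0/s)^r$. This gives

$$
\mathbb E(Y-g)^2\le8\,\mathbb E\big[e^{2\gamma}(f'^2+\psi^2)\big]\le Cs_0^r\,(K_1+K_2),\qquad K_j=\int_0^\infty\mathbb E[H_j\mid s]\,\frac{ds}{s^{r+1}}.\tag{6}
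$$

*The first integral.* We have $\mathbb E[H_1\mid s]\le\tau^2\min(1,ns^2/\rho(g)^2)$. Using $r<2$ and (3),

$$
K_1\le\Big(\frac1{2-r}+\frac1r\Big)\frac{n^{r/2}\tau^2}{\rho(g)^r}\le CkW\tau^r\le Ck^2V_0\,\tau^r .
$$

*The second integral.* Given $s$ and $\xi_0$, the mean of $e^{-u/2}$ is

$$
\big(1+s^2/\rho(v)^2\big)^{-n/2}\le\min\big(1,(\rho(v)/s)^n\big).
$$

For fixed $\xi_0$, substitute $\Delta=s|\xi_0|=|v-g|$. When $\Delta\ge\tau$ we have $m(v)\le2\Delta$, and so $\rho(v)\le2W^{-1/r}\Delta^{1-2/q}$. Splitting the integral at $\tau\ge d^{-1/r}$ gives

$$
K_2\le\mathbb E|\xi_0|^r\int_0^\tau\Delta^{1-r}d\Delta\ +\ 2^nW^{-n/r}\,\mathbb E|\xi_0|^{n+r}\int_{d^{-1/r}}^3\Delta^{2-r-2n/q}\,\frac{d\Delta}\Delta .
$$

The first term is at most $C\tau^{2-r}\le CV_0\tau^r$, by (3).

For the second term, $\mathbb E|\xi_0|^{n+r}\le(k+1)^{n/2+1}$ and $2^nW^{-n/r}\le(k+1)^{-n/2}V_0^{-n/r}$. The power of $\Delta$ is largest at an endpoint. At $\Delta=3$ it is at most $3$, and at $\Delta=d^{-1/r}$ it equals $d^{2/q-1}(d^{2/q})^{n/r}$. The definitions of $\beta$ and $V_0$ give

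$$
V_0^{-n/r}\le d^{-\beta n/r}=d^{\beta-1},\qquad V_0^{-n/r}(d^{2/q})^{n/r}\le1 .
$$

The second term is therefore at most $CkL(d^{\beta-1}+d^{2/q-1})\le CkLV_0/d$. Since $\tau^r\le|g|^r+1/d$, inequality (6) bounds $\mathbb E(Y-g)^2$ by the quantity in the statement.

*The mean.* Let $\bar f(\gamma)=\mathbb E[\theta(v,\mathbf z)\mid\gamma]$. This function is bounded and continuously differentiable, and $\bar f(\infty)=g$. Gaussian integration by parts, first in $\xi_0$ and then in $\boldsymbol\xi$, gives for fixed $s$

$$
\mathbb E[(v-g)\partial_v\theta]=s^2\,\mathbb E[\partial_v^2\theta]=s^2\,\mathbb E[\operatorname{div}_{\mathbf z}(\mathbf z\,\partial_v^2\Phi)]=\mathbb E\big[|\mathbf z|^2\partial_v^2\Phi\big].
$$

With (5), this shows that $\bar f'(\gamma)=\frac1r\mathbb E[\psi\mid\gamma]$. By (6) and Jensen's inequality, $e^\gamma\bar f'(\gamma)$ is square integrable. Now (1) gives $\mathbb EY=\mathbb E[\bar f+e^\gamma\bar f']=g$. ∎

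It remains to bound the noise level, which amounts to an exponential moment of the perturbed potential. This moment diverges logarithmically, and the events $\mathcal E_i$ serve to truncate it.

**Corollary 1.** *For all $d\ge1$ and $k\ge2$ there is a random pair, consisting of a matrix $A$ with at most $k$ rows and a Lipschitz map $\mathbf y\mapsto\hat{\mathbf g}$, with the following property. For every $\mathbf g$ with $\|\mathbf g\|_r\le1$, the estimate computed from $\mathbf y=A\mathbf g$ satisfies*

$$
\mathbb E\hat{\mathbf g}=\mathbf g,\qquad\mathbb E|\hat{\mathbf g}|^2\le CL^4V_k(d),\qquad\mathbb E|\hat{\mathbf g}|^4\le Cd^{15}.
$$

*Proof.* Suppose first that $k\le L$, and use Algorithm 1. For each outcome of its random draws, the output is a Lipschitz function of $\mathbf y$.

Fix $i$ and condition on $\mathbf a_i$ and $(\gamma_j)_{j\ne i}$. These determine $\mathcal E_i$. The vector $\sum_{j\ne i}g_jw_j\mathbf a_j$ is then independent of $\gamma_i$, with law $N(0,\sigma_i^2I_k)$, where $\sigma_i^2=\sum_{j\ne i}g_j^2w_j^2$. So $(\gamma_i,v_i,\mathbf z_i)$ has the law in Theorem 3, with $g=g_i$ and $s_0=\sigma_i/|\mathbf a_i|$. The conditional mean of $Y$ is $g_i$ whatever $s_0$ is. Hence $\mathbb E\hat g_i=g_i$.

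We have $\mathbb P(\mathcal E_i)\ge e^{-1/2}G(\log d)^{d-1}\ge e^{-3/2}$. On $\mathcal E_i$, because $r\le 2$,

$$
s_0^r\le\sigma_i^r\le\sum_{j\ne i}|g_j|^re^{\gamma_j}\mathbf 1\{\gamma_j\le\log d\}.\tag{7}
$$

The right side has mean at most $\int_{-\infty}^{\log d}G(x)\,dx\le L$. Summing the bound of Theorem 3 over $i$ gives

$$
\mathbb E|\hat{\mathbf g}|^2\le C|\mathbf g|^2+CLk(k+L)V_0\le CkL^2V_0.\tag{8}
$$

This is at most $CL^4V_k(d)$, since $V_0\le kV_k(d)$.

For the fourth moment, (3) and (4) give $|\psi|\le Cu^{r/2}\le CWd\,|\mathbf z|^r$. On $\mathcal E_i$, inequality (7) gives $e^{\gamma_i}|\mathbf z_i|^r=s_0^r|\boldsymbol\xi|^r\le d|\boldsymbol\xi|^r$. Also $|\theta|\le C$ and $W\le CLd$. Thus $|\hat g_i|\le CLd^3(1+|\boldsymbol\xi|^2)$, and

$$
\mathbb E|\hat{\mathbf g}|^4\le d\sum_i\mathbb E\hat g_i^4\le CL^8d^{14}\le Cd^{15}.
$$

If $k>L$, average $\lfloor k/L\rfloor$ independent copies of Algorithm 1, each with $L$ rows. For each copy $V_0\le e^2d^{2/q}$. By (8), the average has second moment at most $1+CL^4d^{2/q}/k$. The bound on the fourth moment is preserved by convexity. ∎

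### 3.3 Application to multi-point feedback

We now prove the upper bounds in Theorem 1. The learner maintains a point $\mathbf x_t\in\mathcal B_p$, starting from $\mathbf x_1=\mathbf 0$.

**From values to linear measurements.** Let $\mu=1/(2dT)$. In round $t$, draw $\mathbf u$ uniformly from $(1-2\mu)\mathbf x_t+\mu\mathcal B_p$. Almost surely $\mathbf g_t=\nabla\ell_t(\mathbf u)$ exists and $\|\mathbf g_t\|_r\le1$. Independently of $\mathbf u$, draw a matrix with rows $\mathbf A_j$ and an unbiased Lipschitz decoder, as specified below. Query $\mathbf u$ and the points $\mathbf u+h\mathbf A_j$, placing any unused queries at $\mathbf u$. The step $h>0$ satisfies $h\|\mathbf A_j\|_p\le\mu$ for all $j$, so the queries are feasible.

Let $D_j(\mathbf u)=(\ell_t(\mathbf u+h\mathbf A_j)-\ell_t(\mathbf u))/h$. Then $|D_j|\le\|\mathbf A_j\|_q$, and by convexity

$$
D_j(\mathbf u-h\mathbf A_j)\le\langle\mathbf g_t,\mathbf A_j\rangle\le D_j(\mathbf u).
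$$

The laws of $\mathbf u$ and $\mathbf u-h\mathbf A_j$ are uniform on two balls of radius $\mu$ whose intersection contains a ball of radius $\mu-h\|\mathbf A_j\|_p$. Their total variation distance is thus at most $dh\|\mathbf A_j\|_p/\mu$. So the error $D_j(\mathbf u)-\langle\mathbf g_t,\mathbf A_j\rangle$ lies in $[0,2\|\mathbf A_j\|_q]$ and has mean at most $2\|\mathbf A_j\|_q\,dh\|\mathbf A_j\|_p/\mu$. Its fourth moment tends to zero with $h$, uniformly in $\ell_t$.

Let $\hat{\mathbf g}_t$ be the output of the decoder on $A\mathbf g_t$, and let $\tilde{\mathbf g}_t$ be its output on the observed numbers $D_j(\mathbf u)$. We can therefore choose $h$, depending only on $\mu$, the matrix and the Lipschitz constant of the decoder, so that $\mathbb E|\tilde{\mathbf g}_t-\hat{\mathbf g}_t|^4\le\mu^4$.

Fix a comparator $\mathbf x^*$. Convexity and $\|\cdot\|_q\le d\|\cdot\|_p$ give

$$
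\ell_t(\mathbf x_{t,j})-\ell_t(\mathbf x^*)\le\langle\mathbf g_t,\mathbf x_t-\mathbf x^*\rangle+4d\mu .
$$

Replacing $\mathbf g_t$ by $\tilde{\mathbf g}_t$ changes the mean of the right side by at most $2d\mu$. The expected regret is therefore at most

$$
3+\mathbb E\sum_{t=1}^T\langle\tilde{\mathbf g}_t,\mathbf x_t-\mathbf x^*\rangle.\tag{9}
$$

**The case $p\ge2$.** Use Corollary 1 and projected gradient descent with step size $\eta$. Since $|\mathbf x^*|^2\le d^{1-2/p}$, the expectation in (9) is at most $d^{1-2/p}/(2\eta)+C\eta TL^4V_k(d)$. Optimizing $\eta$ gives regret at most $CL^2\sqrt{MT}$.

**The case $p<2$.** Let $b=d^{-1/p}$. We use the regularizer $\Psi(\mathbf x)=\sum_i\phi(x_i)$, where $\phi(0)=\phi'(0)=0$ and $\phi''(x)=(|x|+b)^{p-2}$. For $p=1$ it is a close relative of the regularizer of Ghai, Hazan and Singer (2020). On $\mathcal B_p$ we have $\sum_i(|x_i|+b)^p\le2^p$ and $\phi(x_i)\le(|x_i|+b)^p\log(1+1/b)$. Hence $\Psi\le4L$.

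Let $\mathcal D$ be the Bregman divergence of $\Psi$, and let $\mathbf x_{t+1}$ minimize $\eta\langle\tilde{\mathbf g}_t,\mathbf x\rangle+\mathcal D(\mathbf x,\mathbf x_t)$ over $\mathcal B_p$. The optimality condition gives

$$
\eta\langle\tilde{\mathbf g}_t,\mathbf x_t-\mathbf x^*\rangle\le\mathcal D(\mathbf x^*,\mathbf x_t)-\mathcal D(\mathbf x^*,\mathbf x_{t+1})+\Big[\eta\langle\tilde{\mathbf g}_t,\mathbf x_t-\mathbf x_{t+1}\rangle-\mathcal D(\mathbf x_{t+1},\mathbf x_t)\Big].
$$

The bracket is a sum over coordinates. Put $\lambda_i=(|x_{t,i}|+b)^{2-p}\le2$ and $\Delta_i=|x_{t+1,i}-x_{t,i}|$.

- If $\Delta_i\le b$, coordinate $i$ contributes at most $\eta|\tilde g_{t,i}|\Delta_i-\Delta_i^2/(4\lambda_i)\le\eta^2\lambda_i\tilde g_{t,i}^2$.
- If $\Delta_i>b$, it contributes at most $\eta|\tilde g_{t,i}|\Delta_i-\Delta_i^2/4$. This is at most $\eta^2\tilde g_{t,i}^2$, and it is positive only if $\eta|\tilde g_{t,i}|>b/4$.

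So the bracket is at most $\eta^2\sum_i\lambda_i\tilde g_{t,i}^2+16d^2\eta^4|\tilde{\mathbf g}_t|^4$.

To form the estimate, put coordinate $i$ in block $j\in\{0,\dots,2L-1\}$ when $2^jb\le|x_{t,i}|+b<2^{j+1}b$. A nonempty block of size $d_j$ satisfies $2^jb\le2d_j^{-1/p}$, and so $\lambda_i\le4d_j^{1-2/p}$ on that block. Choose a block uniformly, apply Corollary 1 to its coordinates, multiply the result by $2L$, and set the other coordinates to zero. This estimate is unbiased, has fourth moment at most $Cd^{16}$, and satisfies

$$
\mathbb E\sum_i\lambda_i\hat g_{t,i}^2\le CL^5\sum_{j:\,d_j\ge1}d_j^{1-2/p}V_k(d_j)\le CL^6M .
$$

The last step holds because each of the two terms of $d_j^{1-2/p}V_k(d_j)$ is monotone in $d_j\in[1,d]$.

The expectation in (9) is now at most $4L/\eta+C\eta TL^6M+Cd^{18}\eta^3T$. With $\eta=(L^5MT)^{-1/2}$ and $T\ge d^{18}$, the regret is at most $CL^4\sqrt{MT}$. ∎

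## 4 Lower bounds

We bound the regret from below in terms of what $k$ linear measurements can reveal about a random gradient. We then construct a gradient with one large coordinate that is hard to locate.

### 4.1 From measurements to regret

**Theorem 4.** *Let $(\mathbf g,\mathbf S)$ be a pair of centered random vectors in $\mathbb R^d$ with $\|\mathbf g\|_r\le1$, $\|\mathbf S\|_1\le1$ and $\mathbb E[\mathbf g\mathbf S^\top]=\alpha I_d$, where $\alpha>0$. Suppose that*

$$
\mathbb E\,\big|\mathbb E[\mathbf S\mid A\mathbf g]\big|^2\le J\qquad\text{for every }A\in\mathbb R^{k\times d}.
$$

*If $p>1$ and $T\ge d/J$, then*

$$
\mathcal R_T\ge\frac{\alpha}{8p^*}\,d^{3/2-1/p}\sqrt{T/J}.
$$

*Proof.* Let $\delta=\frac14\sqrt{d/(JT)}\le\frac14$. Draw $\boldsymbol\epsilon$ uniformly from $\{\pm1\}^d$. Let $P_{\boldsymbol\epsilon}$ have density $1+\delta\langle\boldsymbol\epsilon,\mathbf S\rangle$ with respect to the given law. Under $P_{\boldsymbol\epsilon}$ the mean of $\mathbf g$ is $\delta\alpha\boldsymbol\epsilon$. Set $\ell_t(\mathbf x)=\langle\mathbf g_t,\mathbf x\rangle+o_t$, with independent $\mathbf g_t\sim P_{\boldsymbol\epsilon}$ and independent offsets $o_t$ uniform on $[-\Lambda,\Lambda]$.

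The feedback in round $t$ is equivalent to $\ell_t(\mathbf x_{t,0})$ together with $A_t\mathbf g_t$, where $A_t$ has rows $\mathbf x_{t,j}-\mathbf x_{t,0}$. Showing the learner $o_t$ in place of $\ell_t(\mathbf x_{t,0})$ in every round changes the joint law of $\boldsymbol\epsilon$, the gradients and the queries by at most $Td/\Lambda$ in total variation. The regret is a bounded function of these variables. Letting $\Lambda\to\infty$, we may assume that the learner observes only $A_t\mathbf g_t$ and independent randomness, on which we condition.

For fixed $A$, let $\boldsymbol\varphi=\mathbb E[\mathbf S\mid A\mathbf g]$ under the given law. Under $P_{\boldsymbol\epsilon}$, the observation has density $1+\delta\langle\boldsymbol\epsilon,\boldsymbol\varphi\rangle\ge\frac12$ relative to its original law. Relative entropy is at most the $\chi^2$ divergence, so flipping $\epsilon_i$ gives relative entropy at most $8\delta^2\mathbb E\varphi_i^2$. By the chain rule, the relative entropies between the laws of the whole history, summed over the $d$ flips, are at most $8\delta^2JT$.

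Let $\bar{\boldsymbol\epsilon}$ be the posterior mean of $\boldsymbol\epsilon$ given the history. Then $\mathbb E|\bar\epsilon_i|$ is the total variation distance between the laws of the history given $\epsilon_i=1$ and given $\epsilon_i=-1$. Convexity and Pinsker's inequality give

$$
\frac1d\,\mathbb E\|\bar{\boldsymbol\epsilon}\|_1\le\sqrt{4\delta^2JT/d}=\frac12 .
$$

Let $\bar{\mathbf x}_t\in\mathcal B_p$ be the average of the queries in round $t$. Since $|\bar\epsilon_i|\le1$,

$$
-\mathbb E\langle\boldsymbol\epsilon,\bar{\mathbf x}_t\rangle\le\mathbb E\|\bar{\boldsymbol\epsilon}\|_{p^*}\le(\mathbb E\|\bar{\boldsymbol\epsilon}\|_1)^{1/p^*}\le(d/2)^{1/p^*}.
$$

The expected regret against $-d^{-1/p}\boldsymbol\epsilon$ is therefore at least $T\delta\alpha\,d^{1/p^*}(1-2^{-1/p^*})$. Finally, $1-2^{-1/p^*}\ge1/(2p^*)$. ∎

### 4.2 Locating a large coordinate

Assume that $d^\beta\ge4$, and let $N=\lfloor d^\beta/4\rfloor$. Let $(i_0,\dots,i_N)$ be a uniformly random tuple of distinct coordinates. Let $\zeta_0,\dots,\zeta_N$ be standard Gaussian variables, independent of each other and of the tuple. Set

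$$
\mathbf g=\frac18\Big(\zeta_0\mathbf e_{i_0}+N^{-1/r}\sum_{l=1}^N\zeta_l\mathbf e_{i_l}\Big).\tag{10}
$$

**Theorem 5.** *Let $k\ge2$. For every $A\in\mathbb R^{k\times d}$ and every decoder $\hat\imath$,*

$$
\mathbb P\big(\hat\imath(A\mathbf g)=i_0\big)\le10\,k\,d^{-\beta}.
$$

*Proof.* Let $\mathbf a_1,\dots,\mathbf a_d$ now denote the columns of $A$, and let $\Sigma=\sum_{l=1}^N\mathbf a_{i_l}\mathbf a_{i_l}^\top$. Call a coordinate $i$ *covered* if $\mathbf a_i\mathbf a_i^\top\preceq\Sigma$.

Put $\Sigma_0=\Sigma+\mathbf a_{i_0}\mathbf a_{i_0}^\top$, with pseudoinverse $\Sigma_0^\dagger$. The $N+1$ nonnegative numbers $\mathbf a_{i_l}^\top\Sigma_0^\dagger\mathbf a_{i_l}$ are exchangeable, and their sum is at most $k$. If the one with $l=0$ is at most $1/2$, then $\mathbf a_{i_0}\mathbf a_{i_0}^\top\preceq\Sigma_0/2$, and so $i_0$ is covered. By Markov's inequality,

$$
\mathbb P(i_0\text{ is not covered})\le\frac{2k}{N+1}\le8kd^{-\beta}.
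$$

Now condition on $i_1,\dots,i_N$. Then $i_0$ is uniform on at least $d/2$ coordinates. Let $B=N^{1/r}\ge1$. Each covered column can be written as $\mathbf a_i=B^{-1}\Sigma^{1/2}\mathbf b_i$ with $|\mathbf b_i|\le B$. Given $i_0=i$, the observation has the law of $(8B)^{-1}\Sigma^{1/2}\mathbf y$, where $\mathbf y\sim N(0,I_k+\mathbf b_i\mathbf b_i^\top)$. Write $\pi_{\mathbf b}$ for the density of $N(0,I_k+\mathbf b\mathbf b^\top)$. The decision regions of the decoder are disjoint, so

$$
\mathbb P(\hat\imath=i_0,\ i_0\text{ is covered})\le\frac2d\int_{\mathbb R^k}\sup_{|\mathbf b|\le B}\pi_{\mathbf b}(\mathbf y)\,d\mathbf y .
$$

Let $\lambda^2=1+|\mathbf b|^2\le2B^2$. Using $xe^{-x^2/4}\le1$ with $x=|\mathbf y|/\lambda$,

$$
(2\pi)^{k/2}\,\pi_{\mathbf b}(\mathbf y)\le\lambda^{-1}e^{-|\mathbf y|^2/(2\lambda^2)}\le|\mathbf y|^{-1}e^{-|\mathbf y|^2/(8B^2)}.
$$

The integral is therefore at most $(2B)^{k-1}\,\mathbb E|\boldsymbol\xi|^{-1}$ for $\boldsymbol\xi\sim N(0,I_k)$. Since $k\ge2$, we have $\mathbb E|\boldsymbol\xi|^{-1}\le\sqrt{\pi/2}<2$. Also $2B\le d^{\beta/r}$, so $(2B)^{k-1}\le d^{1-\beta}$. The total probability of success is at most $(8k+4)d^{-\beta}\le10kd^{-\beta}$. ∎

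### 4.3 Application to the minimax regret

We complete the proof of Theorem 1. The losses $\ell_t(\mathbf x)=\pm x_1$ with independent fair signs give $\mathcal R_T\ge c\sqrt T$. If $2/p-1\ge\max(2/3,2/q)$, then $M\le3$ and this bound suffices. Otherwise $1/p^*\ge c$, and we apply Theorem 4 three times. In each case $T\ge d^3$ implies $T\ge d/J$.

First, let $\mathbf g=\mathbf S$ be a uniformly random signed basis vector. Then $\alpha=1/d$ and we may take $J=1$. This gives

$$
\mathcal R_T\ge c\,d^{1/2-1/p}\sqrt T.\tag{11}
$$

Second, let $\boldsymbol\zeta$ be uniform on the Euclidean unit sphere, and take $\mathbf g=d^{1/2-1/r}\boldsymbol\zeta$ and $\mathbf S=\boldsymbol\zeta/\sqrt d$. Then $\alpha=d^{-1-1/r}$. By symmetry, $\mathbb E[\boldsymbol\zeta\mid A\boldsymbol\zeta]$ is the projection of $\boldsymbol\zeta$ onto the row space of $A$. So we may take $J=k/d^2$, which gives

$$
\mathcal R_T\ge c\,d^{1/2-1/p}\sqrt{Td^{2/q}/k}.\tag{12}
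$$

Third, suppose that $d^\beta\ge4$. Take $\mathbf g$ from (10) and $\mathbf S=\operatorname{sign}(\zeta_0)\mathbf e_{i_0}$, conditioned on the event

$$
|\zeta_0|^r+\frac1N\sum_{l=1}^N|\zeta_l|^r\le8 .
$$

This event ensures $\|\mathbf g\|_r\le1$. It has probability at least $3/4$ by Markov's inequality, and it does not involve the signs or the indices. So both vectors are centered, and $\mathbb E[\mathbf g\mathbf S^\top]=\alpha I_d$, where $8d\alpha$ is the conditional mean of $|\zeta_0|$. Before conditioning, $\mathbb P(|\zeta_0|\ge1/2)>0.6$, and therefore $8d\alpha\ge1/6$.

We have $|\mathbb E[\mathbf S\mid A\mathbf g]|^2\le\max_i\mathbb P(i_0=i\mid A\mathbf g)$. The mean of the right side is the success probability of the best decoder. Conditioning increases the success probability of any decoder by a factor of at most $4/3$. By Theorem 5 we may take $J=14kd^{-\beta}$, which gives

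$$
\mathcal R_T\ge c\,d^{1/2-1/p}\sqrt{Td^{\beta}/k}.\tag{13}
$$

If $d^\beta<4$ or $k>L$, then $d^\beta\le e^2$, and (11) supplies the term $d^\beta$ of $V_k(d)$ up to a constant. Otherwise (13) supplies it up to the factor $k=\min(k,L)$. Together with (12) and $\mathcal R_T\ge c\sqrt T$, this proves the lower bound in Theorem 1. ∎

## 5 Conclusion

When gradients are bounded in $\ell_r$ with $r<2$, a few additional function evaluations can reduce the regret by a power of the dimension. Gumbel perturbations occasionally make one coordinate of the gradient dominate the measurements, and each further evaluation helps to locate it. We turned this into an unbiased estimator and showed that no learner obtains a better exponent.

Several questions remain. We have not determined the logarithmic factors or the regret over short horizons, and we did not try to weaken the condition $T\ge d^{18}$ for $p<2$. The algorithm uses very small finite differences, so it relies on the exact function values of the multi-point model. Its tolerance to evaluation noise is open. Finally, the lower bound assumes that the queries of a round are chosen together. Sequential measurements are known to help in sparse recovery (Indyk, Price and Woodruff, 2011), and they may lower the exponent here as well.
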